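# On Loss Barriers under the Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the independence assumption, the minima of the semantic loss form a cubical set that can be disconnected and can have holes. We ask how much loss it takes to fill a hole. For constraints with clauses of at most $r$ literals and $k<r$, we prove that filling a $k$-dimensional hole requires a violation probability of at least $(c(k+1)/r)^{(k+1)/2}$, where $c>0$ is an absolute constant. The bound does not depend on the number of variables or clauses, and for $r\ge 2(k+1)$ it is optimal up to the value of $c$. It follows from a theorem that deforms low-dimensional families of nearly consistent predictions into exactly consistent ones. As an application, every continuous map from the $n$-cube to $\mathbb R^d$ has $\Omega_d(2^n/n^{d/2})$ pairwise disjoint faces whose images meet. This order is also optimal.

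## 1 Introduction

Many neurosymbolic systems predict one independent probability per symbol and are trained to satisfy a logical constraint with high probability (Xu et al., 2018; Manhaeve et al., 2018). Van Krieken et al. (2024) showed that the minima of this objective form a cubical set, and proposed its components and holes as an indication of how hard it is to move between solutions. However, an optimiser can leave the set of minima. A hole only matters if crossing it has a noticeable cost, and this cost can be small.

**Example 1.1.** A perception model reads the votes of a committee with an even number $m$ of members, and a constraint says there is no tie. The minima have two components, one for each outcome. Let every member vote yes with probability $t$, and move $t$ from 0 to 1. This joins the components. For $m=2$ the probability of a tie reaches $1/2$ on the way, but for $m=100$ it stays below $0.08$.

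Now take two committees, and only forbid that both tie. The minima contain a loop that runs through the four joint outcomes and cannot be contracted. For $m=100$, it bounds a disc on which the violation probability stays below $0.007$.

How cheap can it be to fill a hole? A clause with $r$ literals fails with probability $2^{-r}$ under the uniform distribution, so one might expect exponentially small barriers even for loops. We prove that committees are essentially the worst case. For fixed $k$, the lowest barrier of a $k$-dimensional hole, over all constraints with clauses of at most $r$ literals, is
$$\Theta_k\big(r^{-(k+1)/2}\big).$$

For $k=0$ this is a form of the classical isoperimetric inequalities of Harper, Margulis and Talagrand. Our contribution is the extension to $k\ge1$, with the right joint dependence on $k$ and $r$. The proof reweights the loss so that all its low critical points with positive value have many descent directions.

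## 2 Background and Notation

**Independent distributions.** A constraint $\varphi$ is a satisfiable boolean function of *worlds* $w\in\{0,1\}^n$. A world is *possible* if $\varphi(w)=1$. A parameter $\mu\in[0,1]^n$ defines the distribution $p_\mu(w)=\prod_i a_i$, where
$$a_i=a_i(w,\mu)=\mu_i^{w_i}(1-\mu_i)^{1-w_i}.$$
Coordinate $i$ is *stochastic* if $0<\mu_i<1$, and *deterministic* otherwise. The *violation probability* is
$$v(\mu)=\sum_{w:\,\varphi(w)=0}p_\mu(w).$$
The semantic loss is $\mathcal L=-\log(1-v)$. It has the same sublevel sets as $v$, and $v\le\mathcal L\le2v$ when $v\le1/2$, so we work with $v$. We write
$$C_\varphi=\{\mu: v(\mu)=0\},\qquad C_\varphi^\varepsilon=\{\mu:v(\mu)<\varepsilon\}.$$
The set $C_\varphi$ is the union of the faces of $[0,1]^n$ whose vertices are all possible (van Krieken et al., 2024).

**Width.** A constraint has *width at most $r$* if it is a conjunction of clauses with at most $r$ literals each. Every constraint has width at most $n$. For each impossible world $w$ we fix one clause that it violates, and let $S(w)$ be the set of variables of this clause. Any world that agrees with $w$ on $S(w)$ is impossible, so
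$$|S(w)|\le r,\qquad \prod_{i\in S(w)}a_i\le v(\mu).\tag{1}$$

**Holes.** Homology has coefficients in any fixed non-zero abelian group. A *$k$-dimensional hole* is a non-zero class in the reduced homology $\tilde H_k(C_\varphi)$. Throughout, $c=1/(2e^{11})$. We have not optimised this constant.

## 3 The cost of leaving the minima

### 3.1 Holes are protected by polynomial barriers

To fill a gap between components we need a path, to fill a loop we need a surface, and so on. We charge a filling for its worst point.

**Theorem 3.1 (Barriers, informal).** *Every filling of a $k$-dimensional hole contains a distribution with violation probability $\Omega_k(r^{-(k+1)/2})$. A constraint with $k+1$ committees attains this order.*

We formalise this in Section 4.4. Adding variables and clauses cannot push a barrier below this bound, as long as the clauses stay short. On the other hand, each extra dimension of the hole can lower the barrier by a factor of order $\sqrt r$.

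### 3.2 Nearly consistent models can be made consistent

A single prediction with $v(\mu)<1$ can be rounded to a possible world. A perception model, however, is a continuous family of predictions, and rounding them separately destroys continuity.

**Theorem 3.2 (Repair, informal).** *Suppose a continuous independent model on a $d$-dimensional input space has violation probability below $(cd/r)^{d/2}$ on every input. Then it can be deformed into a continuous independent model that never violates the constraint.*

The deformation can keep the predictions on finitely many labelled inputs fixed, provided these already satisfy the constraint. The lower bound in Theorem 3.1 follows from the formal version in Section 4.3: a cheap filling could be repaired into a filling inside $C_\varphi$.

## 4 Characterising sublevel sets of the semantic loss

Section 4.1 bounds the number of descent directions at a critical point, and Section 4.2 builds a function to which this bound applies. Sections 4.3 and 4.4 draw the topological conclusions. Results that are only sketched here are proved in Appendix C.

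### 4.1 When does a critical point have many descent directions?

The function $v$ is a sum of products of affine functions of one variable. We show that bending these factors creates descent directions, and that the effects of different coordinates add up.

**Lemma 4.1 (Concavity forces a large index).** *Let $G(\mu)=\sum_w\prod_{i=1}^m f_{w,i}(\mu_i)$ be a finite non-empty sum. Assume each $f_{w,i}$ is concave and non-negative on $[0,1]$, and positive and smooth on $(0,1)$. Let $\mu\in(0,1)^m$ be a critical point of $G$. Write $\mathbb E$ for the expectation over $w$ drawn with probability $\prod_i f_{w,i}(\mu_i)/G(\mu)$, and put*
$$\sigma_i=\sqrt{\mu_i(1-\mu_i)},\qquad u_i=\sigma_i\frac{f_{w,i}'(\mu_i)}{f_{w,i}(\mu_i)},\qquad \kappa_i=-\sigma_i^2\,\mathbb E\frac{f_{w,i}''(\mu_i)}{f_{w,i}(\mu_i)}\ge0 .$$
*Then $\mathbb E u_i^2\le1$ for all $i$, and $\nabla^2G(\mu)$ has at least $\sum_i\kappa_i/(1+\kappa_i)$ negative eigenvalues.*

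*Proof.* The tangent line of $f_{w,i}$ at $\mu_i$ is non-negative at 0 and at 1. Hence
$$\Big(\frac{\sigma_i}{\mu_i}-u_i\Big)\Big(u_i+\frac{\sigma_i}{1-\mu_i}\Big)\ge0 .$$
At a critical point, $\mathbb Eu_i=\sigma_i\partial_iG/G=0$. Taking expectations gives $\mathbb Eu_i^2\le1$. This step is the inequality of Bhatia and Davis (2000).

The Hessian is congruent to the matrix with entries $\sigma_i\sigma_j\partial_i\partial_jG/G$. These entries are $\mathbb E u_iu_j$ for $i\ne j$ and $-\kappa_i$ for $i=j$. So this matrix is $A-D$, where
$$A=\mathbb E[uu^\top]+\operatorname{diag}(1-\mathbb Eu_i^2),\qquad D=\operatorname{diag}(1+\kappa_i).$$
The matrix $A$ is positive semidefinite with unit diagonal. Therefore $D^{-1/2}AD^{-1/2}-I$, which is also congruent to the Hessian, has all eigenvalues at least $-1$. Its trace is $-\sum_i\kappa_i/(1+\kappa_i)$, and the claim follows. ∎

### 4.2 A reweighted violation probability

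We bend only the factors that belong to the chosen violated clause. This is what removes the dependence on $n$. Fix a constraint of width at most $r$ and an integer $1\le d\le r$.

**Definition 4.2 (Reweighted violation).** Let $\theta_0=d/(2r)$. For $\theta\in[\theta_0,1]$, define
$$h_\theta(a)=1+\theta(1-\theta)(1-a)+\theta^2(1-\sqrt a),$$
$$G_\theta(\mu)=\sum_{w:\,\varphi(w)=0}p_\mu(w)\prod_{i\in S(w)}h_\theta(a_i),\qquad \Phi(\mu,\theta)=\frac{G_\theta(\mu)}{\theta^{d/2}e^{d(\theta-1)}} .$$

We have $1\le h_\theta\le1+\theta$ and $(1+\theta_0)^r\le e^{d/2}$. It follows that
$$v(\mu)\le\Phi(\mu,\theta),\qquad \Phi(\mu,\theta_0)\le\lambda\, v(\mu),\qquad\text{where }\lambda=(2e^3r/d)^{d/2}.\tag{2}$$

Substitute $\mu_i=\sin^2\tau_i$, so that $\sqrt{a_i}$ is $\sin\tau_i$ or $\cos\tau_i$. In these coordinates, $\Phi$ extends smoothly to a neighbourhood of the box $[0,\pi/2]^n\times[\theta_0,1]$. We apply the next definition on this box.

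**Definition 4.3 (Stationary points).** A coordinate of a point in a box is *free* if it lies strictly between its endpoints. The point is *stationary* for a smooth function if the partial derivatives are zero in the free coordinates, non-negative at lower endpoints, and non-positive at upper endpoints. Its *index* is the number of negative eigenvalues of the Hessian in the free coordinates.

**Proposition 4.4 (Low stationary points have large index).** *Every stationary point of $\Phi$ with $0<\Phi<e^{-4d}$ has index greater than $d$.*

*Proof sketch.* If $\theta<1$, stationarity says that $G_\theta$ grows quickly with $\theta$. The weight $h_\theta$ is chosen so that this growth forces $\sum_i\kappa_i$ to be large. If $\theta=1$, we use that every clause is very unlikely to be violated. The square root in $h_\theta$ turns this into a large value of $\sum_i\kappa_i$. In both cases Lemma 4.1 applies. ∎

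### 4.3 Repairing families of independent distributions

A $d$-dimensional family can be pushed past any saddle with more than $d$ descent directions. This gives our main result.

**Theorem 4.5 (Repair).** *Let $\varphi$ have width at most $r$, let $1\le d\le r$, and let*
$$0<\varepsilon\le(cd/r)^{d/2},\qquad\lambda=(2e^3r/d)^{d/2}.$$
*Let $K$ be a finite CW complex of dimension at most $d$, with a subcomplex $K_0$. Then every continuous map $g:K\to C_\varphi^\varepsilon$ with $g(K_0)\subseteq C_\varphi$ is homotopic to a map into $C_\varphi$. The homotopy is constant on $K_0$ and stays in $C_\varphi^{\lambda\varepsilon}$.*

*Proof sketch.* Start at $\theta=\theta_0$. By (2), the family has $\Phi<\lambda\varepsilon\le e^{-4d}$. By Proposition 4.4 and Morse theory, it can be lowered until $\Phi$ is arbitrarily small. Since $v\le\Phi$, it then lies in a neighbourhood that retracts onto $C_\varphi$. ∎

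### 4.4 The height of the barriers

**Definition 4.6 (Barrier).** The *barrier* of a hole $\zeta\in\tilde H_k(C_\varphi)$ is
$$B(\zeta)=\inf\{\varepsilon>0:\ \zeta\text{ maps to zero in }\tilde H_k(C_\varphi^\varepsilon)\}.$$

In the language of persistent homology, this is the death time of $\zeta$.

**Theorem 4.7 (Barriers).** *Let $1\le d\le r$.*

1. *If $\varphi$ has width at most $r$, every $(d-1)$-dimensional hole satisfies $B(\zeta)\ge(cd/r)^{d/2}$.*
2. *If $r\ge2d$, some constraint on at most $r$ variables has a $(d-1)$-dimensional hole with $B(\zeta)\le(4d/(\pi r))^{d/2}$.*
3. *For $\varphi$, $\varepsilon$ and $\lambda$ as in Theorem 4.5, the groups $H_d(C^\varepsilon_\varphi)$ and $H_d(C_\varphi)$ have the same image in $H_d(C_\varphi^{\lambda\varepsilon})$.*

*Proof sketch.* For the first part we repair a filling, and for the third we repair a cycle. For the second part we take $d$ committees and forbid that all of them tie. ∎

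Taking $r=n$, the first part applies to every constraint on $n$ variables. The third part concerns cycles that only appear at positive loss. Raising the tolerated violation by the factor $\lambda$ makes each of them homologous to a cycle of exact minima.

## 5 A Tverberg theorem for the cube

Since Theorem 4.5 does not depend on the number of variables, we can use extra variables to encode a continuous parameter. This leads to a purely geometric statement.

**Theorem 5.1 (Disjoint faces with a common image point).** *Let $1\le d\le n$. For every continuous map $T:[0,1]^n\to\mathbb R^d$, there are at least*
$$\Big(\frac{cd}{12n}\Big)^{d/2}2^n$$
*pairwise disjoint faces of dimension at most $d$ whose images share a point. For some linear map, no point lies in the images of more than $(4d/(\pi n))^{d/2}\,2^n$ pairwise disjoint faces of any dimension.*

*Proof sketch.* Suppose there are fewer such faces. Then, for each $s\in\mathbb R^d$, a small set of vertices hits all faces of dimension at most $d$ whose images come near $s$. We write a constraint that encodes $s$ in unary and forbids this set. The uniform distribution violates it rarely, whatever $s$ is. Repairing this family gives a continuous choice of a point of the cube that $T$ never sends to the encoded value. A degree argument rules this out. ∎

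## 6 Related work

The cubical set $C_\varphi$, the criterion for its connectedness, and the proposal to study its homology in neurosymbolic learning are from van Krieken et al. (2024). They note that travelling between components raises the loss, and illustrate this on XOR, but give no general bound. The same spaces occur in the study of satisfiability. Gopalan et al. (2009) analyse their connectivity, and Schnider and Weber (2023) show that 3-CNF formulas already realise the homotopy type of every compact semi-algebraic set. Kyrillidis et al. (2020) and Karalias et al. (2026) study gradient methods on multilinear relaxations of such formulas. Their results concern rounding, local optima and convergence of individual predictions.

The closest earlier results are isoperimetric. A path between two components passes through a product measure that gives one of them probability $1/2$, and the outer vertex boundary of this component consists of impossible worlds. So the case $d=1$ of Theorem 4.7(1) is, up to constants, a form of the inequalities of Harper (1966), Margulis (1974) and Talagrand (1993), and we do not claim it as new. Bobkov and Götze (1999) treat general product measures, and Durcik et al. (2026) obtain a sharp version for the uniform measure. These inequalities concern sets that separate the cube. We know of no earlier version with the sharp exponent in higher degrees.

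The topological Tverberg theorem extends to all polytopes (Hasui et al., 2023), which gives about $n/(d+1)$ disjoint faces for the $n$-cube. Soberón and Zerbib (2024) and Simon (2026) improve the general bound for special polytopes and for products. For fixed $d$, the filling method of Gromov (2010) gives on the order of $2^n$ faces of dimension $d$ with a common image point. These faces may share vertices, and choosing disjoint ones greedily guarantees only order $2^n/n^d$. Theorem 5.1 raises this to the optimal order $2^n/n^{d/2}$. For $d=1$ it recovers the known order of the pathwidth of the hypercube (Chandran and Kavitha, 2006).

Deducing connectivity from a bound on Morse indices is a classical strategy, as in the proof of the Lefschetz hyperplane theorem by Andreotti and Frankel (1959). The ingredients we add are Lemma 4.1 and the function $\Phi$.

## 7 Conclusion

We determined how much loss protects the holes among the minima of the semantic loss. For fixed $k$, the worst case is of order $r^{-(k+1)/2}$, regardless of the size of the constraint. Low-dimensional holes therefore remain visible at polynomially small loss.

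Our results concern the outputs of a perception model rather than its weights, and worst-case rather than average loss. The repair theorem gives no efficient algorithm, and our constant is too small for numerical use. Finding the best constant and extending the result to categorical variables are natural next steps.

## A Properties of the weight

For $0<\theta\le1$, let $f_\theta(a)=a\,h_\theta(a)$. For $0<a\le1$, put
$$\gamma_\theta(a)=-a(1-a)\frac{f_\theta''(a)}{f_\theta(a)},\qquad u_\theta(a)=\sqrt{a(1-a)}\,\frac{f_\theta'(a)}{f_\theta(a)}.$$
Note that $f_\theta(0)=0$, $f_\theta(1)=1$ and $\gamma_\theta(1)=0$.

**Lemma A.1.** *The function $f_\theta$ is concave on $[0,1]$. For $0<a\le1$,*

1. $\gamma_\theta(a)\le2\theta(1-\theta)+\theta^2u_\theta(a)$;
2. $\gamma_\theta(a)\ge2\theta\,\partial_\theta\log h_\theta(a)$;
3. $\gamma_1(a)\ge\tfrac12\log(1/a)$.

*Proof.* Write $b=\sqrt a$ and drop the subscripts. We have $-f''=2\theta(1-\theta)+3\theta^2/(4b)>0$, which gives concavity and
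$$\gamma h=(1-a)\Big(2\theta(1-\theta)+\frac{3\theta^2}{4b}\Big).\tag{3}$$

*Part 1.* Differentiating,
$$f'=(1-\theta)+2\theta(1-\theta)(1-a)+\theta^2\big(2-\tfrac32b\big).$$
By Cauchy–Schwarz, $\tfrac32b+\sqrt{1-b^2}\le\sqrt{13}/2<2$. Hence
$$f'\ge(1-\theta+\theta^2)\sqrt{1-a}\ge\tfrac34\sqrt{1-a},\qquad\text{so}\qquad u=\frac{\sqrt{1-a}\,f'}{bh}\ge\frac{3(1-a)}{4bh}.$$
Now use (3) and $h\ge1$.

*Part 2.* We have $\theta\,\partial_\theta h=(\theta-2\theta^2)(1-a)+2\theta^2(1-b)$. With (3), this gives
$$\gamma h-2\theta\,\partial_\theta h=\theta^2(1-b)\Big(2b+\frac3{4b}-\frac54\Big).$$
This is non-negative because $2b+3/(4b)\ge\sqrt6$.

*Part 3.* For $\theta=1$ we have
$$\gamma=\frac{3(1-b^2)}{4b(2-b)},\qquad \tfrac12\log\frac1a=\log\frac1b\le\frac{1-b}{\sqrt b},$$
where the inequality is $x\le2\sinh(x/2)$ at $x=\log(1/b)$. So it suffices to show $3(1+b)\ge4\sqrt b\,(2-b)$. With $t=\sqrt b$, the difference of the two sides is
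$$4t^3+3t^2-8t+3=t(2t-1)^2+(7t^2-9t+3).$$
The last quadratic has discriminant $-3$, so the difference is positive. ∎

## B Morse theory on a box

We use the following classical fact (Milnor, 1963, §3). Let $F$ be a Morse function with compact sublevel sets on a manifold without boundary, and let $\alpha<\beta$ be regular values. Up to homotopy, $\{F\le\beta\}$ is obtained from $\{F\le\alpha\}$ by attaching one cell for each critical point in between, of dimension equal to its index. If all these indices exceed $d$, the pair is $d$-connected. Any map from a CW pair of dimension at most $d$ into this pair can then be deformed into $\{F\le\alpha\}$, keeping the subcomplex fixed (Hatcher, 2002, Lemma 4.6).

We need a version that allows corners and degenerate critical points.

**Lemma B.1.** *Let $\Phi$ be smooth near a compact box $Q$, and let $0<\alpha<\beta$. Assume every stationary point with $0<\Phi<\beta$ has index greater than $d$. Let $(K,K_0)$ be a finite CW pair with $\dim K\le d$. Then every map*
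$$g:(K,K_0)\to(Q\cap\{\Phi<\beta\},\ Q\cap\{\Phi<\alpha\})$$
*is homotopic, through maps of pairs, to a map into $Q\cap\{\Phi<\alpha\}$.*

*Proof.* Rescale so that $Q=[0,1]^m$. By compactness, shrinking $g$ slightly towards the centre of $Q$ is a homotopy of pairs. So assume $g(K)$ lies in the interior. Choose $0<\alpha'<\alpha<\beta'<\beta$ with $\Phi\circ g<\alpha'$ on $K_0$ and $\Phi\circ g<\beta'$ on $K$.

Let $R(t)=-\sum_i\log(t_i(1-t_i))$. For each $\eta\in(0,1)$, Sard's theorem gives $\ell\in(0,\eta)^m$ such that
$$\Phi_\eta(t)=\Phi(t)+\eta R(t)+\langle\ell,t\rangle$$
is a Morse function on $(0,1)^m$. It has compact sublevel sets and satisfies $\Phi_\eta\ge\Phi$. For small $\eta$, we still have $\Phi_\eta\circ g<\alpha'$ on $K_0$ and $\Phi_\eta\circ g<\beta'$ on $K$.

We claim that, for small $\eta$, all critical points of $\Phi_\eta$ with value in $[\alpha',\beta']$ have index greater than $d$. Otherwise there are such critical points $t^\eta$ of index at most $d$ that converge to some $t^*\in Q$ along a sequence $\eta\to0$. They satisfy
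$$\partial_i\Phi(t^\eta)+\ell_i=\eta\Big(\frac1{t_i^\eta}-\frac1{1-t_i^\eta}\Big).\tag{4}$$
The left side is bounded, so $\min(t_i^\eta,1-t_i^\eta)$ is at least a constant times $\eta$. Thus $\eta R(t^\eta)\to0$, and $\Phi(t^*)\in[\alpha',\beta']$.

The right side of (4) tends to zero if $0<t_i^*<1$. It is eventually positive if $t_i^*=0$, and eventually negative if $t_i^*=1$. Hence $t^*$ is stationary, and its index exceeds $d$. On the free coordinates of $t^*$, the Hessian of $\Phi_\eta$ at $t^\eta$ converges to the Hessian of $\Phi$ at $t^*$. So it is eventually negative definite on a subspace of dimension $d+1$. This contradiction proves the claim.

Fix a small $\eta$. Each sublevel set of $\Phi_\eta$ contains finitely many critical points. We can therefore lower $\alpha'$ and $\beta'$ slightly to regular values, while preserving the claim and the bounds on $\Phi_\eta\circ g$. The classical fact now deforms $g$ inside $\{\Phi_\eta\le\beta'\}\subseteq\{\Phi<\beta\}$ to a map into $\{\Phi_\eta\le\alpha'\}\subseteq\{\Phi<\alpha\}$. ∎

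## C Proofs of the main theorems

### Proof of Proposition 4.4

Consider a stationary point with $0<\Phi<e^{-4d}$, and let $(\mu,\theta)$ be its parameters. Let $I$ be the set of stochastic coordinates of $\mu$. The substitution $\mu_i=\sin^2\tau_i$ is a diffeomorphism on each open face. So $\mu$ is a critical point of $G_\theta$ restricted to its open face. The index we want to bound is at least the number of negative eigenvalues of the Hessian of this restriction.

On this face, the worlds that disagree with a deterministic coordinate contribute zero. For the other worlds, every deterministic coordinate contributes a factor 1. A coordinate $i\in I$ contributes $f_\theta(a_i)$ if $i\in S(w)$, and $a_i$ otherwise. Since $G_\theta(\mu)>0$, Lemma 4.1 applies, with
$$\kappa_i=\mathbb E\big[\mathbf 1_{i\in S(w)}\,\gamma_\theta(a_i)\big].$$
For $i\in S(w)$ we have $u_i=\pm u_\theta(a_i)$. Lemma A.1(1) and $\mathbb Eu_i^2\le1$ give
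$$\kappa_i\le2\theta(1-\theta)+\theta^2\,\mathbb E|u_i|\le2\theta-\theta^2 .$$
Using $\gamma_\theta(1)=0$ for the deterministic coordinates, we obtain
$$\text{index}\ \ge\ \frac{\Gamma}{1+2\theta-\theta^2},\qquad\text{where }\Gamma=\sum_{i\in I}\kappa_i=\mathbb E\sum_{i\in S(w)}\gamma_\theta(a_i).\tag{5}$$
This also holds if $I$ is empty, with $\Gamma=0$.

*Case $\theta<1$.* Stationarity gives $\partial_\theta\Phi\ge0$, that is, $\partial_\theta\log G_\theta\ge d/(2\theta)+d$. By Lemma A.1(2),
$$\Gamma\ge2\theta\,\mathbb E\sum_{i\in S(w)}\partial_\theta\log h_\theta(a_i)=2\theta\,\partial_\theta\log G_\theta\ge d(1+2\theta).$$
By (5), the index exceeds $d$.

*Case $\theta=1$.* By (2), $v(\mu)<e^{-4d}$. By Lemma A.1(3) and (1),
$$\Gamma\ge\frac12\,\mathbb E\log\frac1{\prod_{i\in S(w)}a_i}\ge\frac12\log\frac1{v(\mu)}>2d .$$
The denominator in (5) is 2, so the index again exceeds $d$. ∎

### Proof of Theorem 4.5

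Put $\beta=\lambda\varepsilon$. Then $\beta\le(2e^3c)^{d/2}=e^{-4d}$.

A subcomplex of a finite CW complex has arbitrarily small open neighbourhoods that deformation retract onto it, keeping it fixed (Hatcher, 2002, Proposition A.5). Choose such a neighbourhood $U\subseteq C_\varphi^\beta$ of $C_\varphi$ in $[0,1]^n$. By compactness, $C_\varphi^\alpha\subseteq U$ for some $\alpha\in(0,\beta)$.

Consider the map $s\mapsto(g(s),\theta_0)$, written in the coordinates $(\tau,\theta)$. By (2), it sends $K$ into $\{\Phi<\beta\}$ and $K_0$ into $\{\Phi=0\}$. By Proposition 4.4, Lemma B.1 applies. Project the resulting homotopy to $\mu$. Since $v\le\Phi$, we get a homotopy $J:K\times[0,1]\to C_\varphi^\beta$ that starts at $g$ and sends
$$Z=(K\times\{1\})\cup(K_0\times[0,1])$$
into $U$.

There is a deformation retraction $\rho_t$ of $K\times[0,1]$ onto $Z$ that fixes $Z$ (Hatcher, 2002, Proposition 0.16). The homotopy $(s,t)\mapsto J(\rho_t(s,0))$ starts at $g$, is constant on $K_0$, and ends in $U$. Follow it by the deformation retraction of $U$ onto $C_\varphi$. ∎

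### Proof of Theorem 4.7

Let $\varepsilon$ and $\lambda$ be as in Theorem 4.5. We first show that
$$H_d(C_\varphi^\varepsilon,C_\varphi)\to H_d(C_\varphi^{\lambda\varepsilon},C_\varphi)\quad\text{is the zero map.}\tag{6}$$
Represent a class on the left by a finite singular chain. Its simplices and their faces form a finite subcomplex $K$ of the singular complex of $C_\varphi^\varepsilon$, of dimension at most $d$. Let $g:K\to C_\varphi^\varepsilon$ be the canonical map, and let $K_0$ consist of the simplices mapped into $C_\varphi$. The class lies in the image of $H_d(K,K_0)$ under $g$. By Theorem 4.5, $g$ is homotopic in $(C_\varphi^{\lambda\varepsilon},C_\varphi)$ to a map into $C_\varphi$. This proves (6).

*Part 1.* Suppose $\zeta\in\tilde H_{d-1}(C_\varphi)$ maps to zero in $\tilde H_{d-1}(C_\varphi^\varepsilon)$ for some $\varepsilon\le(cd/r)^{d/2}$. By exactness, $\zeta$ is the boundary of a class in $H_d(C_\varphi^\varepsilon,C_\varphi)$. By (6) and naturality of the boundary map, $\zeta=0$.

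*Part 3.* By (6), a class in $H_d(C_\varphi^\varepsilon)$ maps to zero in $H_d(C_\varphi^{\lambda\varepsilon},C_\varphi)$. By exactness, its image in $H_d(C_\varphi^{\lambda\varepsilon})$ comes from $H_d(C_\varphi)$. The reverse inclusion holds because $C_\varphi\subseteq C_\varphi^\varepsilon$.

*Part 2.* For variables split into $d$ blocks, let $\Sigma(\mu)\in\mathbb R^d$ be the vector of block sums. On the vertices of a face, each block sum takes every integer value between its extremes, independently of the other blocks. Hence, rounding coordinatewise,
$$\text{every face containing }\mu\text{ has a vertex }w\text{ with }\Sigma(w)=\lfloor\Sigma(\mu)\rfloor.\tag{7}$$
We also use the standard bound
$$\max_j\binom mj2^{-m}\le\sqrt{2/(\pi m)}\qquad(m\ge1).\tag{8}$$

Take $d$ blocks of size $m=2\lfloor r/(2d)\rfloor$. Then $dm\le r$ and $m\ge r/(2d)$. Let $o=(m/2,\dots,m/2)$, and let $\varphi$ forbid exactly the worlds with $\Sigma(w)=o$. By (7), $\Sigma$ maps $C_\varphi$ into $\mathbb R^d\setminus\{o\}$.

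For $t\in[0,1]^d$, let $g(t)$ be the parameter that equals $t_l$ on block $l$. Then
$$v(g(t))=\prod_{l=1}^d\binom m{m/2}\big(t_l(1-t_l)\big)^{m/2}\le\Big(\frac2{\pi m}\Big)^{d/2}\le\Big(\frac{4d}{\pi r}\Big)^{d/2}.$$
The product vanishes on $\partial[0,1]^d$, so $g$ maps this sphere into $C_\varphi$. The composition $\Sigma(g(t))=mt$ is a homotopy equivalence from the sphere to $\mathbb R^d\setminus\{o\}$. So $g$ sends any non-zero class of $\tilde H_{d-1}(\partial[0,1]^d)$ to a hole $\zeta$. The map $g$ on the whole of $[0,1]^d$ fills this hole, which gives the bound on $B(\zeta)$. ∎

### Proof of Theorem 5.1

*Upper bound.* Split the coordinates into $d$ blocks, each of size at least $\lfloor n/d\rfloor\ge n/(2d)$, and take $T=\Sigma$. By (7), every face whose image contains $s$ has a vertex with $\Sigma(w)=\lfloor s\rfloor$. Disjoint faces have distinct vertices. By (8), there are at most $(4d/(\pi n))^{d/2}2^n$ such vertices.

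*Lower bound: hitting sets.* Call a face *small* if its dimension is at most $d$. Rescale and translate $T$ so that its image lies in $(1/3,2/3)^d$. Let $N$ be the largest number of pairwise disjoint small faces whose images share a point. Distances below are in the maximum norm.

The images of the faces are finitely many compact sets. So there is an integer $M\ge12$ such that no point is within $1/M$ of the images of $N+1$ pairwise disjoint small faces.

For $z\in\{0,\dots,M\}^d$, let $\mathcal F_z$ be the family of small faces whose images are within $1/M$ of $z/M$. Choose a maximal pairwise disjoint subfamily, and let $V_z$ be the set of all its vertices. Then:

- $|V_z|\le2^dN$;
- every face in $\mathcal F_z$ has a vertex in $V_z$, since intersecting faces share a vertex;
- $V_z$ is empty unless $z/M\in(1/4,3/4)^d$.

*The constraint.* Add boolean variables $y_{l,j}$ for $1\le l\le d$ and $1\le j\le M$. The *code* of $z$ sets $y_{l,j}=1$ exactly when $j\le z_l$. Let $\varphi(y,w)$ state that $y$ is the code of some $z$ and that $w\notin V_z$.

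This constraint has two kinds of clauses. The clauses $y_{l,j}\vee\neg y_{l,j+1}$ force $y$ to be a code. For each $z$ and each $w'\in V_z$, a further clause forbids the event
$$w=w'\quad\text{and}\quad(y_{l,z_l},\,y_{l,z_l+1})=(1,0)\text{ for all }l.$$
The indices are in range because $V_z$ is non-empty. So $\varphi$ has width at most $n+2d\le3n$.

For $s\in[0,1]^d$, define parameters for the new variables by
$$Y(s)_{l,j}=\min\{1,\max\{0,\,Ms_l-j+1\}\}.$$
The map $Y$ is an embedding, since $s_l=\frac1M\sum_jY(s)_{l,j}$. Every world in the support of $p_{Y(s)}$ is the code of some $z$ with $\|z/M-s\|<1/M$.

Conversely, suppose a parameter satisfies the first kind of clauses with probability one. Then, for each $l$, any entry below 1 is followed only by zeros. So the parameter equals $Y(s)$ for some $s$.

*The family.* Choose a continuous $\chi:[0,1]^d\to[0,1/2]$ that equals $1/2$ on $[1/6,5/6]^d$ and 0 on the boundary. Put
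$$g(s)=\big(Y(s),\,(\chi(s),\dots,\chi(s))\big).$$
For $s\in[1/6,5/6]^d$, the world $w$ is uniform, so $v(g(s))\le2^{d-n}N$. For all other $s$, every sampled $z$ has $V_z=\emptyset$, so $v(g(s))=0$.

Suppose for a contradiction that $2^{d-n}N<(cd/(3n))^{d/2}$. Theorem 4.5 with $r=3n$ gives a map $g':[0,1]^d\to C_\varphi$ that equals $(Y(s),0)$ on the boundary. This boundary map is cellular for the grid of mesh $1/M$. By cellular approximation relative to the boundary (Hatcher, 2002, Theorem 4.8), we may assume that $g'$ lands in the $d$-skeleton of $C_\varphi$. Therefore
$$g'(s)=\big(Y(\xi(s)),\,\omega(s)\big),$$
where $\xi$ and $\omega$ are continuous and $\omega(s)$ always lies in a small face.

*The contradiction.* On the boundary, the map $s\mapsto\xi(s)-T(\omega(s))$ equals $s-T(0)$. Since $T(0)$ is an interior point of $[0,1]^d$, this boundary map is not null-homotopic in $\mathbb R^d\setminus\{0\}$. Hence $\xi(s)=T(\omega(s))$ for some $s$.

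Let $F$ be the smallest face containing $\omega(s)$, and let $z$ have its code $y$ in the support of $p_{Y(\xi(s))}$. Then $F\in\mathcal F_z$, so $F$ has a vertex $w\in V_z$. The world $(y,w)$ is impossible and has positive probability under $g'(s)$. This contradicts $g'(s)\in C_\varphi$.

We conclude that $N\ge2^{n-d}(cd/(3n))^{d/2}=(cd/(12n))^{d/2}\,2^n$. ∎
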